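\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{The Geometry of Deep Convex Regularizers:\\ Depth Reduces to Sparsity}
\author{Claude}
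\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Input convex neural networks are a standard way to learn convex regularizers for inverse problems, and with enough layers they approximate every convex function. It has been unclear which signal structures they can exploit at a realistic depth. We show that in compressed sensing the answer is sparsity in a fixed frame and essentially nothing else. Given a network of depth $L$ and arbitrary width on $\R^d$, we find an analysis $\ell_1$ regularizer with $O(d\log d)$ filters that recovers, to comparable accuracy, every signal the network recovers from $m$ Gaussian measurements. At fixed accuracy it needs $O(m\log L\log d)$ measurements if the network computes a norm, and this dependence on $L$ is optimal up to powers of $\log d$. For general Lipschitz networks with biases, the overhead is polylogarithmic in $L$, $d$ and the numerical tolerance. As a consequence, convex networks of polynomial depth need $n^2/\mathrm{polylog}(n)$ measurements to recover $n\times n$ matrices of rank one, while a star body network of polynomial size needs $O(n)$. The explanation is geometric. A convex network critic can separate data from Gaussian noise only through the centroid body of the data, and the ellipsoids inside this body are dual to sparse frame expansions.
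\end{abstract}

\section{Introduction}

A variational method estimates a signal $x\in\R^d$ from measurements $y\approx Ax$ by minimizing a data term plus a regularizer $f$. Classical regularizers each encode one kind of structure, such as sparsity or low rank \cite{CRPW}. A learned regularizer is meant to discover the structure by itself. In the adversarial framework of \cite{Lunz}, for example, $f$ is a $1$-Lipschitz critic trained to be small on clean data and large on corrupted data.

Leong, O'Reilly and Soh \cite{LOS} studied such critics among the gauges of star bodies. They showed that the loss depends on each distribution through a star body built from its density, and they identified networks that compute star body gauges. They asked which properties of the data are lost when structural constraints are imposed on the regularizer, and how the learned regularizers perform in inverse problems.

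We address both questions for the constraint that is most often imposed to make reconstruction tractable: $f$ is an input convex neural network (ICNN) \cite{Amos,Mukherjee}. This constraint looks harmless, since ICNNs of unbounded depth approximate all convex functions \cite{Chen}. Experiments suggest otherwise. Convex regularizers with a single hidden layer are competitive with deep ones \cite{Goujon}, and the comparative study \cite{Hertrich} reports that ICNNs with more than two layers were hard to train and brought no significant improvement. One might blame training or insufficient width. We prove that there is an obstruction which neither better training nor unlimited width can remove.

\subsection{Our contributions}

\begin{enumerate}
\item We determine which Gaussian noise a convex network critic can distinguish from the data (Theorem~\ref{thm:critic}). The answer depends only on the centroid body of the data. A bias-free network of depth $L$ improves on a single neuron by a factor $O(\sqrt{\log L})$, which is sharp.
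\item We show that every bounded sublevel set of a convex network is sparse in one frame, at a sparsity level set by Gaussian width (Theorem~\ref{thm:structure}).
\item We prove our main result, Theorem~\ref{thm:main}. Every convex network regularizer is matched by a regularizer $\|W(\cdot-x_0)\|_1$ with $O(d\log d)$ filters, on all signals at once, with a polylogarithmic overhead in the number of measurements at fixed accuracy.
\item We deduce that convex networks cannot model isotropic sources with light-tailed marginals, either in compressed sensing or in denoising (Theorem~\ref{thm:lower}). Low-rank matrices are one such source. Star body networks with weights of both signs do not have this limitation.
\end{enumerate}

Section~\ref{sec:critics} treats critics, Section~\ref{sec:sparse} sublevel sets, and Section~\ref{sec:recovery} recovery. Section~\ref{sec:discussion} discusses limitations. Complete proofs are in Appendix~\ref{app:proofs}.

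\subsection{Related work}

The closest work concerns the depth needed to \emph{represent} a given function. Valerdi \cite{Valerdi} and Bakaev et al.\ \cite{BBHRY} proved width-independent lower bounds for exact representation. For instance, the maximum of $n$ numbers has ICNN depth exactly $n-1$. Bakaev, Brunck and Yehudayoff \cite{BBY} showed that simplices cannot be approximated below logarithmic depth in a related model. Like these works, we view a network as alternating Minkowski sums and convex hulls. Such bounds say little about recovery, because a good regularizer for a source need not be close to any prescribed function. To our knowledge, no earlier result limits recovery by ICNNs independently of their width, or reduces deep convex regularizers to shallow ones.

Optimal regularizers for a given model are studied in \cite{LOSC,TGV}. Barriers are known for other families, including separable or symmetric convex penalties \cite{CM} and combinations of prescribed norms \cite{Oymak}. Recovery by analysis $\ell_1$ minimization is studied in \cite{CENR}.

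Several of our tools are classical. Proposition~\ref{prop:frame}(a) is the trace duality between operator and nuclear norms \cite{TJ}. We use Gordon's inequalities \cite{Gordon85,Gordon88} as in \cite{Vershynin}, and Lemma~\ref{lem:gordon}(a) is a form of the quotient property \cite{Woj}. The number of filters comes from Talagrand's embedding theorem \cite{Talagrand}. That the nuclear norm is far from the norms of subspaces of $L_1$ is known in Banach space theory \cite{Pisier}.

\subsection{Notation}

We write $|x|$ for the Euclidean norm, $B^d$ for its unit ball, and $t_+=\max(t,0)$. The letter $G$ denotes a standard Gaussian vector in $\R^d$. A compact set $K$ has support function $h_K(a)=\max_{x\in K}\ip{a}{x}$ and Gaussian width $w(K)=\E h_K(G)$. An $m\times d$ \emph{Gaussian matrix} has independent $N(0,1/m)$ entries. We assume $d\ge3$, and $C,c>0$ are universal constants that may change from line to line.

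\begin{definition}[Convex networks]
Let $\Ncal_0$ be the affine functions on $\R^d$. Let $\Ncal_{L+1}$ consist of the finite nonnegative combinations of functions of the form $g$ or $\psi\circ g$, where $g\in\Ncal_L$ and $\psi:\R\to\R$ is convex and nondecreasing. The \emph{bias-free} class $\Hcal_L\subset\Ncal_L$ is obtained by starting from linear functions and allowing only $\psi(t)=t_+$.
\end{definition}

Thus $\Ncal_L$ contains every ICNN with $L$ hidden layers and coordinatewise activations, with arbitrary widths, weights and skip connections. The class $\Hcal_L$ includes bias-free Leaky ReLU networks. The regularizer $\|W(\cdot-x_0)\|_1$ lies in $\Ncal_1$.

\section{Convex Network Critics}\label{sec:critics}

For an integrable random vector $U$, let $Z(U)$ be the compact convex set with
\[
h_{Z(U)}(a)=\E|\ip{a}{U}|.
\]
Suppose that $U$ has a density $p$ and that $\rho_p(u)=(\int_0^\infty t^dp(tu)\,\mathrm dt)^{1/(d+1)}$ is the radial function of a star body $M_p$. This is the data-dependent body of \cite{LOS,LOSC}. Polar coordinates give $h_{Z(U)}(a)=(d+1)\int_{M_p}|\ip{a}{x}|\,\mathrm dx$, so $Z(U)$ is a dilate of the centroid body of $M_p$ \cite{Gardner}. We call $Z(U)$ the \emph{centroid body} of $U$ whether or not there is a density.

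Over all star body gauges $f$, the adversarial loss $\E f(\text{data})-\E f(\text{noise})$ is nonnegative exactly when the star body of the noise lies inside that of the data, by the integral formula for the loss in \cite{LOS}. For convex networks and Gaussian noise, only the centroid body matters.

\begin{theorem}\label{thm:critic}
Let $U$ be integrable with $\E U=0$. Let $Q$ be a $d\times d$ matrix with $QB^d\subseteq Z(U)$, and let $L\ge1$.
\begin{enumerate}
\item[(a)] Every $f\in\Hcal_L$ satisfies $\E f(QG)\le 2\sqrt{2\log(2L+2)}\;\E f(U)$.
\item[(b)] Let $0<\eta\le1/8$ and $\Gamma=12\log(1/\eta)\sqrt{\log(2L/\eta)}$. For every $1$-Lipschitz $f\in\Ncal_L$ and every $\mu\in\R^d$,
\[
\E f(\mu+QG/\Gamma)-f(\mu)\le\tfrac12\big(\E f(\mu+U)-f(\mu)\big)+\eta\E|U|.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Both sides of (a) are additive in $f$, so width plays no role. The value $\E g_+(U)$ of a neuron on the data bounds the Lipschitz constant of $g(Q\,\cdot)$. By Gaussian concentration, a ReLU therefore raises the ratio of the two expectations by an amount that is exponentially small in the square of the current ratio. For (b), we replace each neuron by a damped bias-free neuron and control the accumulated biases with a concave potential. The full proof is in Appendix~\ref{app:critics}.
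\end{proof}

\begin{remark}[Comparison with one neuron]
If $\sqrt{2/\pi}\,QB^d\not\subseteq Z(U)$, some critic $|\ip{a}{\cdot}|$ has negative loss against the noise $QG$. So the least noise amplitude at which the loss can be negative is the same for $\Hcal_1$ and $\Hcal_L$, up to a factor $O(\sqrt{\log L})$. This factor is attained when $f=\|\cdot\|_\infty\in\Hcal_{2d}$ and $U$ is a vector of independent signs.
\end{remark}

The remaining results hold in two settings, one for each part of Theorem~\ref{thm:critic}.

\begin{definition}\label{def:adm}
A regularizer $f$ of depth $L\ge1$ is \emph{admissible}, with tolerance $\delta$ and factor $\Gamma$, in either of the following cases.
\begin{enumerate}
\item[(N)] $f\in\Hcal_L$ is a norm, $\delta=0$ and $\Gamma=12\sqrt{\log(2L+2)}$.
\item[(L)] $f\in\Ncal_L$ is $1$-Lipschitz, $0<\delta\le1/2$ and $\Gamma=12\log(4/\delta)\sqrt{\log(8L/\delta)}$.
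\end{enumerate}
\end{definition}

The Lipschitz normalization in (L) is the one used in adversarial training.

\section{Sublevel Sets Are Sparse}\label{sec:sparse}

\begin{definition}
A \emph{frame norm} is a function $q(x)=\sum_{i=1}^N|\ip{w_i}{x}|$ for which there are $u_1,\dots,u_N\in B^d$ with $x=\sum_i\ip{w_i}{x}u_i$ for all $x\in\R^d$. Its unit ball is denoted by $K_q$.
\end{definition}

The $\ell_1$ norm in an orthonormal basis is an example. As in that case, a unit vector with $q(x)\le\sqrt s$ should be thought of as effectively $s$-sparse. The next proposition says that the centroid body determines the best frame for a source, and that frame norms have small unit balls however many terms they have.

\begin{proposition}\label{prop:frame}
\leavevmode
\begin{enumerate}
\item[(a)] For every integrable $U$, with the infimum taken over frame norms,
\[
\inf_q\E q(U)=\max\{\tr Q:\ QB^d\subseteq Z(U)\}.
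\]
\item[(b)] For every frame norm $q$, random vector $X$ and $p\ge\log d$,
\[
\E h_{K_q}(X)\le e\sup_{|u|=1}\|\ip{u}{X}\|_{L^p}.
\]
In particular, $w(K_q)\le C\sqrt{\log d}$.
\end{enumerate}
\end{proposition}

Write $S_t(R)=\{x:f(x)\le t\}\cap RB^d$ for the truncated sublevel sets of $f$.

\begin{theorem}\label{thm:structure}
Let $f$ be admissible and suppose $S_t(2)\neq\emptyset$. There is a frame norm $q$ such that
\[
q(x-x')\le 9\,\Gamma\,w\big(S_{t+\delta}(3)\big)\qquad\text{for all }x,x'\in S_t(2).
\]
\end{theorem}

\begin{proof}[Proof sketch]
If no frame norm works, separation gives one distribution on $S_t(2)$ that is expensive in every frame. Its centroid body then contains an ellipsoid of large trace. By Theorem~\ref{thm:critic}, the sublevel set contains much of the corresponding Gaussian cloud, so it has large width. The full proof is in Appendix~\ref{app:sparse}.
\end{proof}

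\begin{remark}[Unit balls of network norms]
Let $K$ be the unit ball of a norm in $\Hcal_L$. Taking $t$ small shows that $K$ lies in a dilate of some $K_q$ whose width is at most $C\sqrt{\log(2L+2)\log d}\;w(K)$. The network may be far from every shallow network as a function. What is preserved is the Gaussian width, which governs recovery.
\end{remark}

\section{Depth Collapse in Inverse Problems}\label{sec:recovery}

\subsection{Reduction to one hidden layer}

For a matrix $A$ and a vector $y$, the solutions up to tolerance $\delta$ are
\[
\Sol_\delta(A,y)=\Big\{z:\ Az=y,\ \ f(z)\le\inf_{Az'=y}f(z')+\delta\Big\}.
\]

\begin{definition}\label{def:rec}
We say that $f$ \emph{recovers $x\in B^d$ to accuracy $\eps$ from $m$ measurements} if, with probability at least $1/2$ over an $m\times d$ Gaussian matrix $A$, there is a $y$ with $|y|\le3$ and $\emptyset\ne\Sol_\delta(A,y)\subseteq x+\eps B^d$.
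\end{definition}

The noiseless problem corresponds to $y=Ax$. We allow other $y$ so as to cover noisy problems. If $\hat x$ minimizes $D(Az)+\lambda f(z)$ for any data term $D$, then each point of $\Sol_\delta(A,A\hat x)$ minimizes this objective up to $\lambda\delta$. The definition therefore includes every data term with $|A\hat x|\le3$, and every choice of $\lambda$, even one made with knowledge of $x$.

\begin{theorem}[Depth collapse]\label{thm:main}
Let $f$ be admissible and $m\ge4$. There are a point $x_0\in3B^d$, a frame norm $q$, and a matrix $W$ with at most $Cd\log d$ rows and $q\le\|W\cdot\|_1\le2q$, with the following properties. Let $0<\eps\le1$, and let $x\in B^d$ be any signal that $f$ recovers to accuracy $\eps$ from $m$ measurements.
\begin{enumerate}
\item[(i)] There is an $x_1$ with $|x-x_1|\le5\eps$ and $q(x_1-x_0)\le C\Gamma\sqrt m$.
\item[(ii)] Let $A'$ be an $m'\times d$ Gaussian matrix with
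\[
m'\ge C\,\eps^{-2}\,\Gamma^2\,m\log d .
\]
With probability at least $1-2e^{-m'/32}$, for every $y'$ with $|y'-A'x|\le\eps$, every solution $\hat x$ of
\[
\min_z\|W(z-x_0)\|_1\quad\text{subject to}\quad|A'z-y'|\le11\eps
\]
satisfies $|\hat x-x|\le C\eps$.
\end{enumerate}
In case (N) one can take $x_0=0$.
\end{theorem}

\begin{proof}[Proof sketch]
Consider the sublevel set of width $36\sqrt m$. With high probability it meets every relevant affine space $\{Az=y\}$, so it contains all the bounded minimizers. Theorem~\ref{thm:structure} makes this set sparse, which gives (i). Part (ii) follows from (i) and Proposition~\ref{prop:frame}(b). The full proof is in Appendix~\ref{app:recovery}.
\end{proof}

\begin{remark}[A characterization]
For a signal class $\Sigma\subseteq B^d$, let $s$ be the infimum of the numbers $s'$ such that $\Sigma\subseteq x_0+\sqrt{s'}K_q+5\eps B^d$ for some $x_0$ and some frame norm $q$. By (i), an admissible network that recovers $\Sigma$ to accuracy $\eps$ needs $cs/\Gamma^2$ measurements. The proof of (ii) shows that one hidden layer reaches accuracy $C\eps$ with $C\eps^{-2}(1+s)\log d$ measurements. So at fixed accuracy, frame sparsity determines the measurement complexity of convex networks up to logarithms.
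\end{remark}

\begin{remark}[The tolerance]
The tolerance in (L) enters only through $\log(1/\delta)$, and it cannot be dropped. The network $\sum_j(\ip{a_j}{x}-1)_+$ vanishes exactly on a prescribed polytope. With $\delta=0$ and exponential width, it could therefore impose a nuclear norm constraint up to a factor of two, contradicting Example~\ref{ex:rank} below.
\end{remark}

\subsection{Sources that convex networks cannot model}

Call a random unit vector $X$ \emph{$\alpha$-spread} if $\|\ip{u}{X}\|_{L^p}\le\alpha/\sqrt d$ for some $p\ge\log d$ and all unit vectors $u$. This condition concerns only one-dimensional marginals, and it is compatible with very low intrinsic dimension.

\begin{theorem}\label{thm:lower}
Let $X$ be $\alpha$-spread, with $d\ge C\alpha^2$.
\begin{enumerate}
\item[(a)] Let $f$ be admissible and $m\ge4$. Suppose the signals that $f$ recovers to accuracy $1/10$ from $m$ measurements have probability at least $1/2$ under the law of $X$. Then
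\[
m\ge c\,d/(\alpha\Gamma)^2.
\]
\item[(b)] Let $f\in\Ncal_L$ be $1$-Lipschitz, let $\lambda,\tau>0$, and let $G$ be independent of $X$. Put
\[
\hat X=\argmin_z\ \tfrac12|z-X-\tau G|^2+\lambda f(z).
\]
If $\Prob(|\hat X-X|\le1/2)\ge1/2$, then $\tau\sqrt d\le C(\alpha\Gamma)^2$, where $\Gamma$ is the factor in (L) for $\delta=(2+\lambda+10\tau\sqrt d)^{-1}$.
\end{enumerate}
\end{theorem}

When $\alpha$ and $\Gamma$ are polylogarithmic, the network thus needs nearly $d$ measurements, and it cannot remove noise that is much larger than the signal. Up to logarithms, it does no better than using no regularizer.

\subsection{Examples}

The details of these examples are verified in Appendix~\ref{app:examples}.

\begin{example}[Low-rank matrices]\label{ex:rank}
Let $d=n^2$ and $X=uv^\top$, where $u$ and $v$ are independent and uniform on the unit sphere of $\R^n$. This source is $C\log n$-spread. For large $n$, every norm in $\Hcal_L$ therefore needs
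\[
m\ge\frac{c\,n^2}{\log^2n\,\log(2L+2)}
\]
measurements. Saving a factor $n^a$ requires depth $\exp(n^{a-o(1)})$, whatever the width. With biases and arbitrary activations, and with $L$ and $1/\delta$ polynomial in $n$, the bound is $\Omega(n^2/\log^5n)$. The nuclear norm needs only $O(n)$ measurements \cite{CRPW}, so the obstruction comes from the architecture and not from convexity.
\end{example}

\begin{example}[Star body networks]\label{ex:star}
Allow weights of both signs, as in \cite{LOS}. There is a bias-free ReLU network of depth $O(\log^2n)$ and size polynomial in $n$ that computes a star body gauge and recovers every rank-one matrix in $B^d$ to accuracy $\eps$ from $Cn/\eps^2$ measurements.
\end{example}

\begin{example}[The dependence on depth is sharp]\label{ex:sharp}
Let $k$ divide $d$ and let $L=2\cdot5^k$. There is a $C\sqrt{\log d}$-spread source that a norm in $\Hcal_L$ recovers to accuracy $\eps$ from $C\eps^{-2}(d/k)\log^2d$ measurements. By Theorem~\ref{thm:lower}(a), for large $d$, norms in $\Hcal_L$ need $cd/(k\log d)$ measurements for this source and norms in $\Hcal_1$ need $cd/\log d$. Depth can thus save a factor $\log L$, up to powers of $\log d$, throughout the range $\log L\lesssim d$.
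\end{example}

\section{Discussion}\label{sec:discussion}

A general star body critic is sensitive to the whole star body of the data. Against Gaussian noise, a convex network critic is sensitive only to its centroid body, and what remains usable for compressed sensing is sparsity in a frame. Extra width does not change this, and extra depth changes it only logarithmically. To learn structure such as low rank with a convex regularizer, one needs a different architecture, for instance one with spectral or large max-pooling layers.

\paragraph{Limitations and future work:} The overhead in Theorem~\ref{thm:main} grows like $\eps^{-2}$, and we do not know whether depth helps more for exact recovery. The measurements are Gaussian and are drawn after $f$ is chosen, so a network tailored to one fixed operator is not covered. For denoising we prove a lower bound but not a reduction to one layer. Finally, the frame is obtained by duality, and we give no efficient algorithm for computing it.

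\appendix
\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

We use three published results.

\paragraph{Gaussian concentration \cite{BLM}:} If $F$ is $1$-Lipschitz and $\xi=F(G)-\E F(G)$, then $\Prob(\pm\xi\ge s)\le e^{-s^2/2}$ for $s\ge0$. Hence
\begin{equation}\label{eq:conc}
\E(\pm\xi-t)_+\le e^{-t^2/2}/t\qquad(t>0).
\end{equation}
It also follows that $\Prob(|Av|>2|v|)\le e^{-m/2}$ for fixed $v$ and an $m\times d$ Gaussian matrix $A$.

\paragraph{Gordon's inequalities \cite{Gordon85,Gordon88}:} For nonempty compact sets $T\subseteq rB^d$ and $\Omega\subseteq\mathbb S^{d-1}$,
\[
\E\min_{|v|=1}\max_{z\in T}\ip{v}{Az}\ge\frac{w(T)}{\sqrt m}-r,\qquad
\E\min_{z\in\Omega}|Az|\ge\frac34-\frac{w(\Omega)}{\sqrt m}.
\]

\paragraph{Talagrand's embedding theorem \cite{Talagrand}:} If $q(x)=\sum_i|\ip{w_i}{x}|$ is a norm on $\R^d$, there is a matrix $W$ with at most $Cd\log d$ rows such that $q\le\|W\cdot\|_1\le2q$.

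\begin{lemma}\label{lem:gordon}
Let $T$ be compact and convex, and let $A$ be an $m\times d$ Gaussian matrix.
\begin{enumerate}
\item[(a)] If $T\subseteq3B^d$ and $w(T)\ge36\sqrt m$, then $AT\supseteq30B^m$ with probability at least $1-e^{-m/2}$.
\item[(b)] If $0\in T$ and $m\ge16w(T)^2/\eps^2$, then with probability at least $1-e^{-m/32}$, every $v\in T$ with $|v|\ge\eps$ satisfies $|Av|\ge|v|/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the quantity $\min_{|v|=1}h_{AT}(v)$ has mean at least $33$ and is a $3/\sqrt m$-Lipschitz function of $\sqrt mA$. For (b), let $\Omega=(T/\eps)\cap\mathbb S^{d-1}$, which contains $v/|v|$ for every such $v$. If $\Omega\ne\emptyset$, then $\min_{z\in\Omega}|Az|$ has mean at least $1/2$ and is $1/\sqrt m$-Lipschitz. Apply concentration in each case.
\end{proof}

\subsection{Proofs for Section~\ref{sec:critics}}\label{app:critics}

The inclusion $QB^d\subseteq Z(U)$ means that
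\begin{equation}\label{eq:incl}
|Q^\top a|\le\E|\ip{a}{U}|=2\E\ip{a}{U}_+\qquad\text{for all }a\in\R^d,
\end{equation}
where the equality uses $\E U=0$. For a bias-free network $g$, put $J(g)=\E g(U)$. Jensen's inequality gives $0\le J(g)\le J(g_+)$.

Such a $g$ is a maximum of linear functions $\ip{a}{\cdot}$. Each of them satisfies $\ip{a}{\cdot}_+\le g_+$, so $|Q^\top a|\le2J(g_+)$ by \eqref{eq:incl}. Therefore
\begin{equation}\label{eq:lip}
z\mapsto g(Qz)\ \text{ is $2J(g_+)$-Lipschitz.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:critic}(a)]
Let $\beta_k=\sqrt{2\log(2k+2)}$, so that $\beta_k\ge1$. We show by induction that $\E g(QG)\le2\beta_kJ(g)$ for $g\in\Hcal_k$. For linear $g$ both sides vanish. The inequality is preserved by nonnegative combinations and by increasing $k$. It remains to pass from $g\in\Hcal_k$ to $g_+$.

Put $\ell=2J(g_+)$. If $\ell=0$, then $g(Q\,\cdot)=0$ by \eqref{eq:lip}. Otherwise write $g(QG)=\E g(QG)+\ell\xi$, where $\xi$ obeys \eqref{eq:conc}. The induction hypothesis gives $\E g(QG)\le\beta_k\ell$. With $u=2k+2=e^{\beta_k^2/2}$, we obtain
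\[
\E g_+(QG)\le\ell\,\E(\beta_k+\xi)_+=\ell\big(\beta_k+\E(-\xi-\beta_k)_+\big)\le\ell\Big(\beta_k+\frac1{\beta_ku}\Big).
\]
Since $u\ge2$,
\[
\frac12\Big(\beta_k+\frac1{\beta_ku}\Big)^2\le\log u+\frac5{4u}\le\log u+\frac{2\log2}{u}\le\log(u+2)=\frac12\beta_{k+1}^2 .
\]
This completes the induction.
\end{proof}

We turn to part (b). Set
\[
\kappa=\frac1{2\log(1/\eta)}\le\frac14,\qquad t=\sqrt{2\log(2L/\eta)}\ge\beta_L,\qquad V=QG/\Gamma,
\]
and note that $\Gamma\ge4t/\kappa$. Let $h\in\Hcal_L$ and $I=J(h_+)$. By part (a), $0\le\E h(V)\le\kappa J(h)/2\le\kappa I/2$. Together with \eqref{eq:conc} and \eqref{eq:lip}, this gives
\begin{equation}\label{eq:tail}
\E\big(|h(V)|-\kappa I\big)_+\le\frac{4I}{\Gamma}e^{-t^2/2}\le Ie^{-t^2/2}.
\end{equation}

Call $g\in\Ncal_k$ a \emph{ReLU network} if it is built using only $\psi(s)=s_+$. Let $g^\infty(x)=\lim_{s\to\infty}g(sx)/s$, which is the same network with its biases deleted, and let $\Lambda(g)=J(g^\infty)$. The functional $\Lambda$ is additive, and $\Lambda(g_+)\ge\Lambda(g)$. Define
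\[
\Psi(J,\Lambda)=\kappa J\log(e\Lambda/J)\quad\text{for }0<J\le\Lambda,\qquad\Psi(0,\Lambda)=0.
\]
This function is concave and positively homogeneous, hence superadditive. It is nondecreasing in each variable, and $\Psi(J,\Lambda)\ge\kappa J$.

\begin{lemma}[Removing the biases]\label{lem:bias}
For every ReLU network $g\in\Ncal_k$ with $k\le L$, there are $h\in\Hcal_k$ with $h\le g^\infty$ and a continuous function $r\ge0$ such that
\begin{equation}\label{eq:sandwich}
h-\Psi\big(J(h),\Lambda(g)\big)\ \le\ g-g(0)\ \le\ h+r\quad\text{on }\R^d,
\end{equation}
and $\E r(V)\le k\Lambda(g)e^{-t^2/2}$.
\end{lemma}

\begin{proof}
For affine $g$, take $h=g-g(0)$ and $r=0$. The statement is preserved by nonnegative combinations, because $\Psi$ is homogeneous and superadditive. Suppose it holds for $g\in\Ncal_k$ with $k<L$. We construct $h'$ and $r'$ for $g_+$. Put
\[
b=g(0),\qquad I=J(h_+),\qquad\Lambda'=\Lambda(g_+),\qquad\theta=\kappa I,\qquad\lambda=(1-|b|/\theta)_+,
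\]
with $\lambda=0$ if $\theta=0$. Then $J(h)\le I\le\Lambda'$, so
\[
D:=\Psi(J(h),\Lambda(g))\le\Psi(J(h),\Lambda')\le\Psi(I,\Lambda').
\]
Let $r'=r+(|h|-\theta)_+$. By \eqref{eq:tail}, $\E r'(V)\le(k+1)\Lambda'e^{-t^2/2}$. We will use the scalar inequality
\begin{equation}\label{eq:scalar}
(s-|b|)_+\le\lambda s_++(|s|-\theta)_+\qquad(s\in\R).
\end{equation}
If $\lambda=0$, it holds because $|b|\ge\theta$. If $\lambda>0$, it follows from $s-|b|=\lambda s+(1-\lambda)(s-\theta)$.

\emph{Case $b\le0$.} Take $h'=\lambda h_+$, so that $h'\le(g_+)^\infty$. Here $g_+(0)=0$, and \eqref{eq:scalar} gives $g_+\le(h-|b|)_++r\le h'+r'$. The lower bound in \eqref{eq:sandwich} is trivial if $\lambda=0$. If $\lambda>0$, then $|b|=(1-\lambda)\kappa I\le\kappa I\log(1/\lambda)$, and so
\[
g_+\ge\lambda g_+\ge\lambda h_+-\lambda(D+|b|)\ge h'-\lambda\kappa I\Big(\log\frac{e\Lambda'}{I}+\log\frac1\lambda\Big)=h'-\Psi(J(h'),\Lambda').
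\]

\emph{Case $b>0$.} Take $h'=(1-\lambda)h+\lambda h_+=h+\lambda(-h)_+$. Again $h'\le(g_+)^\infty$. By \eqref{eq:scalar} with $s=-h$,
\[
g_+-b\le(h+b)_+-b+r=h+(-h-b)_++r\le h'+r'.
\]
For the lower bound, we always have $g_+-b\ge h-\Psi(J(h),\Lambda')$, which suffices if $\lambda=0$. If $\lambda>0$, then $b<\kappa I\le\Psi(I,\Lambda')$, and so also
\[
g_+-b\ge\max(h-D,-b)\ge h_+-\Psi(I,\Lambda').
\]
Average these two bounds with weights $1-\lambda$ and $\lambda$. Concavity of $\Psi$ gives $g_+-b\ge h'-\Psi(J(h'),\Lambda')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critic}(b)]
After a translation we may assume $\mu=0$. Suppose first that $f$ is a ReLU network with $f^\infty\le|\cdot|$, so that $\Lambda:=\Lambda(f)\le\E|U|$. Take $h$ and $r$ from Lemma~\ref{lem:bias}. Maximizing over $J$ shows that
\[
\Psi(J,\Lambda)-J/2\le\kappa\Lambda e^{-1/(2\kappa)}=\kappa\Lambda\eta .
\]
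The lower bound in \eqref{eq:sandwich} therefore gives $\Delta:=\E f(U)-f(0)\ge J(h)/2-\kappa\Lambda\eta$. Also $\Delta\ge0$ by Jensen's inequality. The upper bound in \eqref{eq:sandwich} now gives
\[
\E f(V)-f(0)\le\kappa J(h)+L\Lambda e^{-t^2/2}\le2\kappa\Delta+2\kappa^2\Lambda\eta+\Lambda\eta/2\le\Delta/2+\eta\E|U|.
\]

For general activations, approximate each $\psi$ from below by an increasing sequence of maxima of finitely many of its tangent lines. Each maximum has the form $a_0+a_1s+\sum_jc_j(s-b_j)_+$ with $a_1,c_j\ge0$. This produces ReLU networks $f_n\in\Ncal_L$ that increase pointwise to $f$. Since $f_n\le f$ and $f$ is $1$-Lipschitz, we have $f_n^\infty\le|\cdot|$. The inequality holds for each $f_n$, and it passes to $f$ by monotone convergence.
\end{proof}

\subsection{Proofs for Section~\ref{sec:sparse}}\label{app:sparse}

\begin{proof}[Proof of Proposition~\ref{prop:frame}]
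(a) For a $d\times d$ matrix $M$, let $\nu(M)$ be the infimum of $\sum_i\E|\ip{w_i}{U}|$ over finite decompositions $M=\sum_iu_iw_i^\top$ with $|u_i|\le1$. This is a seminorm, and $\nu(\mathrm{Id})=\inf_q\E q(U)$. By the Hahn--Banach theorem, $\nu(\mathrm{Id})$ is the maximum of $\tr Q$ over the matrices $Q$ with $\tr(QM)\le\nu(M)$ for all $M$. That condition is equivalent to $\ip{w}{Qu}\le\E|\ip{w}{U}|$ for all $w$ and all $u\in B^d$, which says that $QB^d\subseteq Z(U)$.

(b) Take an Auerbach basis $b_1,\dots,b_d$ for $q$. Thus $q(b_j)=1$, and every $x\in K_q$ equals $\sum_jt_jb_j$ with $|t_j|\le1$. Then
\[
\sum_ih_{K_q}(w_i)\le\sum_{i,j}|\ip{w_i}{b_j}|=d.
\]
For $x\in K_q$, the weights $|\ip{w_i}{x}|$ sum to at most one, so H\"older's inequality gives
\[
|\ip{x}{X}|^p\le\Big(\sum_i|\ip{w_i}{x}|\,|\ip{u_i}{X}|\Big)^p\le\sum_ih_{K_q}(w_i)\,|\ip{u_i}{X}|^p .
\]
Take the supremum over $x$ and then expectations, and use $d^{1/p}\le e$. For $X=G$, choose $p=\log d$.
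\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Write $S=S_t(2)$ and $S^+=S_{t+\delta}(3)$. We may assume that $S$ has more than one point. Comparing $S$ with a longest segment inside it gives
\begin{equation}\label{eq:diam}
0<\diam S\le\sqrt{2\pi}\,w(S^+).
\end{equation}

\emph{Step 1: separation.} Frame norms form a convex set, since two frame expansions can be averaged. Suppose the conclusion fails. In the space $C(S\times S)$, separate the functions $q(x-x')$ from the open convex set of functions whose maximum is less than $9\Gamma w(S^+)$. This gives a random pair $(X_1,X_2)$ in $S\times S$ with
\[
\E q(X_1-X_2)\ge9\Gamma w(S^+)\qquad\text{for every frame norm }q.
\]
Let $X$ be one of $X_1,X_2$, chosen by an independent fair coin. In case (N), also multiply $X$ by an independent random sign. Then $X\in S$. Put $\mu=\E X\in S$ and $U=X-\mu$, noting that $\mu=0$ in case (N). The triangle inequality gives $\E q(X_1-X_2)\le2\E q(U)$. By Proposition~\ref{prop:frame}(a), there is a $Q$ with $QB^d\subseteq Z(U)$ and
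\begin{equation}\label{eq:bigtrace}
\tr Q\ge4.5\,\Gamma w(S^+).
\end{equation}
Applying \eqref{eq:incl} to the coordinate vectors gives $\|Q\|_F^2\le\E|U|^2\le\min\{4,(\diam S)^2\}$.

\emph{Step 2: a Gaussian cloud in $S^+$.} Let $V=QG/\Gamma$ and $\Ecal=\{\mu+V\in S^+\}$. We claim that $\Prob(\Ecal)\ge0.4$. Since $\Gamma\ge14$, we have $\Prob(|V|>1)\le4/\Gamma^2\le0.03$.

In case (N), Theorem~\ref{thm:critic}(a) gives $\E f(V)\le t/4$, and the claim follows from Markov's inequality.

In case (L), put $\Delta=t+\delta-f(\mu)>0$ and choose $a\in\partial f(\mu)$. The function $F(v)=f(\mu+v)-f(\mu)-\ip{a}{v}$ is nonnegative. Theorem~\ref{thm:critic}(b) with $\eta=\delta/4$ gives
\[
\E F(V)\le\tfrac12(t-f(\mu))+\delta/2=\Delta/2.
\]
Moreover $\ip{a}{U}\le f(X)-f(\mu)\le\Delta$. Hence $|Q^\top a|\le2\Delta$ by \eqref{eq:incl}, and $\E\ip{a}{V}_+\le\Delta/\Gamma$. As $\Gamma\ge40$ in this case,
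\[
\E\big(f(\mu+V)-f(\mu)\big)_+\le0.53\,\Delta.
\]
Markov's inequality again proves the claim.

\emph{Step 3: width.} The function $h_{S^+-\mu}$ is nonnegative, and $h_{S^+-\mu}(G)\ge\ip{V}{G}$ on $\Ecal$. The variable $\ip{QG}{G}$ has mean $\tr Q$ and variance at most $2\|Q\|_F^2$. Therefore, using \eqref{eq:diam},
\[
\Gamma w(S^+)\ge\E\big[\ip{QG}{G}\mathbf 1_\Ecal\big]\ge0.4\tr Q-\sqrt2\,\|Q\|_F\ge0.4\tr Q-2\sqrt\pi\,w(S^+).
\]
Since $\Gamma\ge14$, this gives $\tr Q\le4\Gamma w(S^+)$, which contradicts \eqref{eq:bigtrace}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:recovery}}\label{app:recovery}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $t_0=\min_{3B^d}f$ and $\omega(t)=w(S_t(3))$ for $t\ge t_0$. This function is nonnegative and nondecreasing. It is concave because $f$ is convex and $w$ is additive under Minkowski sums. It is also continuous at $t_0$, since the compact sets $S_t(3)$ decrease to $S_{t_0}(3)$. So at least one of the three cases below occurs.

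In each case we choose $q$, $x_0$ and an event $\Ecal$ for the matrix $A$, none of which depends on $x$ or $\eps$. The event will have probability at least $1-3e^{-m/2}>1/2$. Given a recovered signal $x$, we can then fix $A\in\Ecal$ and $y$ as in Definition~\ref{def:rec}. The set $\Sol_\delta(A,y)$ is nonempty and compact, so it contains an exact minimizer $z$ of $f$ on $\{z':Az'=y\}$. This point satisfies $|z-x|\le\eps$ and $|z|\le2$.

\emph{Case 1: $\omega<36\sqrt m$ everywhere.} Then $w(3B^d)<36\sqrt m$, so $d\le Cm$. Take $q=\|\cdot\|_1$, $x_0=0$ and $x_1=x$. No event is needed.

\emph{Case 2: $\omega(t)=36\sqrt m$ for some $t>t_0+\delta$.} Concavity gives $\omega(t+\delta)\le72\sqrt m$. Let $\Ecal$ be the event of Lemma~\ref{lem:gordon}(a) for $T=S_t(3)$. On this event some point of $T$ is mapped to $y$, so $f(z)\le t$ and $z\in S_t(2)$. In particular, if $S_t(2)$ is empty, no signal is recovered and there is nothing to prove. Otherwise take $q$ from Theorem~\ref{thm:structure} and any $x_0\in S_t(2)$, with $x_0=0$ in case (N). Then $x_1=z$ satisfies $q(x_1-x_0)\le648\,\Gamma\sqrt m$.

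\emph{Case 3: $\omega(t_0+\delta)\ge36\sqrt m$.} This cannot happen in case (N). Let $T=S_{t_0+\delta}(3)$ and choose $v_1,v_2\in T$ with $|v_1-v_2|=\diam T$. Let $\Ecal$ be the event that $AT\supseteq30B^m$ and $|Av_1|,|Av_2|\le6$. On this event there are $s_i\in T$ with $As_i=4y-3Av_i$. The points $z_i=(3v_i+s_i)/4$ lie in $T$ and satisfy
\[
Az_i=y,\qquad f(z_i)\le t_0+\delta\le f(z)+\delta .
\]
They belong to $\Sol_\delta(A,y)$, so they are within $\eps$ of $x$. Since $|z_1-z_2|\ge\frac12\diam T$, we get $\diam T\le4\eps$. Take $x_0=x_1=v_1$ and any frame norm $q$. Then $|x-x_1|\le5\eps$.

(ii) Take $W$ from Talagrand's theorem, and let $R=C\Gamma\sqrt m$ be the bound in (i). With probability at least $1-e^{-m'/2}$ we have $|A'(x-x_1)|\le10\eps$, so that $x_1$ is feasible. Then
\[
q(\hat x-x_0)\le\|W(\hat x-x_0)\|_1\le\|W(x_1-x_0)\|_1\le2R.
\]
Thus $v=\hat x-x_1$ lies in $T=3RK_q$ and satisfies $|A'v|\le22\eps$. By Proposition~\ref{prop:frame}(b), $w(T)\le C\Gamma\sqrt{m\log d}$, so Lemma~\ref{lem:gordon}(b) applies to $A'$. It gives $|v|\le88\eps$, and hence $|\hat x-x|\le93\eps$.
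\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that, with probability at least $1/4$, the vector $X$ is within $1/2$ of $x_0+RK_q$, where $|x_0|\le3$ and $q$ is a frame norm. On this event $1/2\le|\ip{x_0}{X}|+R\,h_{K_q}(X)$. Taking expectations and using Proposition~\ref{prop:frame}(b) gives $1/8\le(3+eR)\alpha/\sqrt d$. Since $d\ge C\alpha^2$, it follows that
\begin{equation}\label{eq:incompressible}
R\ge c\sqrt d/\alpha .
\end{equation}

(a) By Theorem~\ref{thm:main}(i), we may apply \eqref{eq:incompressible} with $R=C\Gamma\sqrt m$.

(b) For $g\in\R^d$, put $F_g=\lambda f-\tau\ip{g}{\cdot}$ and $\phi(g)=\min_{3B^d}F_g$. Define
\[
S_g=\{F_g\le\phi(g)+3\}\cap2B^d,\qquad S_g^+=\{F_g\le\phi(g)+4\}\cap3B^d .
\]
Optimality gives $X-\hat X\in\partial F_G(\hat X)$. If $|\hat X-X|\le1/2$, then $|\hat X|\le3/2$ and $F_G(\hat X)\le\phi(G)+9/4$, so $\hat X\in S_G$.

Let $G'$ be an independent copy of $G$ and let $s>0$. Restricting the minimum to $S_G^+$ gives
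\[
\phi(G+sG')\le\phi(G)+4-s\tau\,h_{S_G^+}(G').
\]
The vector $G+sG'$ has the law of $\sqrt{1+s^2}\,G$, and $\phi$ is $3\tau$-Lipschitz. Therefore
\[
s\tau\,\E w(S_G^+)\le4+\tfrac32\tau\sqrt d\,s^2 .
\]
The choice $s=(\tau\sqrt d)^{-1/2}$ yields $\E w(S_G^+)\le6d^{1/4}\tau^{-1/2}$.

The conditional probability of $|\hat X-X|\le1/2$ given $G=g$ is at least $1/4$ for a set of $g$ of Gaussian measure at least $1/3$. By Markov's inequality, this set contains a $g$ with $|g|\le10\sqrt d$ and $w(S_g^+)\le60d^{1/4}\tau^{-1/2}$. For this $g$, the function $\delta F_g\in\Ncal_L$ is $1$-Lipschitz. Theorem~\ref{thm:structure}, applied at the level $t=\delta(\phi(g)+3)$, places $S_g$ inside $x_0+RK_q$ with $x_0\in S_g$ and $R=C\Gamma d^{1/4}\tau^{-1/2}$. Now \eqref{eq:incompressible} gives $\tau\sqrt d\le C(\alpha\Gamma)^2$.
\end{proof}

\subsection{Details of the examples}\label{app:examples}

For the upper bounds we use the following consequence of Lemma~\ref{lem:gordon}(b). Let $f$ be the gauge of a star body, and let $T$ be a symmetric convex body that contains $\{z:f(z)\le f(x)\}$. Any minimizer $\hat x$ of $f$ on $\{Az=Ax\}$ has $\hat x-x\in2T\cap\ker A$. So $f$ recovers $x$ to accuracy $\eps$, with $\delta=0$, once $m\ge C(1+w(T)^2/\eps^2)$.

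\paragraph{Example~\ref{ex:rank}:} For $p\ge2$ and $u$ uniform on the sphere of $\R^n$, we have $\|\ip{u}{a}\|_{L^p}\le C\sqrt{p/n}\,|a|$. Apply this first to $u$ conditionally on $v$, and then to $v$ and the rows $M_i$ of a matrix $M$:
\[
\|u^\top Mv\|_{L^p}\le C\sqrt{p/n}\,\Big(\sum_i\|\ip{M_i}{v}\|_{L^p}^2\Big)^{1/2}\le\frac{Cp}{n}\|M\|_F .
\]
Taking $p=2\log d$ gives $\alpha=C\log n$.

\paragraph{Example~\ref{ex:star}:} Let $\sigma(X)=\sum_{ij}|X_{ij}|$, and let $\|X\|_*$ be the nuclear norm. On $\{\sigma=1\}$ we have $\|X\|_*\ge1/n$, and $P=\mathrm{Id}-X^\top X$ is a positive semidefinite contraction. The binomial series $\sqrt{1-s}=1-\sum_{j\ge1}c_js^j$ has $c_j\ge0$ and $\sum_{j>N}c_j\le N^{-1/2}$. For $N=64n^4$, it follows that $n-\sum_{j\le N}c_j\tr P^j$ is within $1/(8n)$ of $\|X\|_*$.

Each power $P^j$ is computed by a tree of depth $O(\log n)$ whose nodes multiply two contractions. A ReLU network of size $O(\log(1/\zeta))$ multiplies two numbers in $[-2,2]$ with error at most $\zeta$ \cite[Proposition 3]{Yarotsky}. With such multiplications, an operator norm error $\gamma\le1$ at one level of the tree becomes at most $3\gamma+n^2\zeta$ at the next. Taking $\zeta=n^{-C}$ gives a network of depth $O(\log^2n)$ and polynomial size that is within $1/(4n)$ of $\|X\|_*$ on $\{\sigma=1\}$.

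Replace each bias $b$ by $b\,\sigma(X)$. The resulting network $f$ is bias-free, and by homogeneity $\frac34\|\cdot\|_*\le f\le\frac54\|\cdot\|_*$. It is continuous and positive away from the origin, so it is a star body gauge. For a rank-one $x\in B^d$, take $T=\{\|\cdot\|_*\le2\}$, which has width at most $4\sqrt n$.

\paragraph{Example~\ref{ex:sharp}:} Let $p=2\lceil\log d\rceil$. There is a distribution on $\{\pm1\}^k$ with unbiased $p$-wise independent coordinates whose support $\mathcal C$ has at most $(2k)^p$ points. To obtain it, evaluate a random polynomial of degree less than $p$ at $k$ points of a field of characteristic two and size at most $2k$, and apply a nontrivial additive character \cite{ABI}. Let $X$ be $d^{-1/2}$ times the concatenation of $d/k$ independent samples. The $p$-th moments of $\ip{u}{X}$ are the same as for independent signs, so $X$ is $\sqrt p$-spread.

Let $K_0=k^{-1/2}\operatorname{conv}(\pm\mathcal C)$. This is a convex body in $\R^k$, because the samples have identity covariance. A $1/2$-net $a_1,\dots,a_N$ of its polar body, with $N\le5^k$, gives a norm $g=\max_j|\ip{a_j}{\cdot}|$ with $\frac12\|\cdot\|_{K_0}\le g\le\|\cdot\|_{K_0}$. The identity $\max(h,l)=l+(h-l)_+$, with $l$ linear, shows that $g\in\Hcal_L$.

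Let $f(x)$ be the sum of $g$ over the $d/k$ blocks of $x$. This is a norm in $\Hcal_L$ with $f(X)\le\sqrt{d/k}$. Its unit ball lies in twice the convex hull of at most $2d|\mathcal C|$ unit vectors, so it has width at most $C\log d$. Take $T=\{f\le\sqrt{d/k}\}$, for which $w(T)^2\le C(d/k)\log^2d$.

\end{document}
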